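\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Uniform polynomial stability without numerical viscosity for damped waves on periodic meshes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

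\begin{abstract}
We study translation invariant finite difference and finite element approximations of the locally damped Klein--Gordon equation on a flat torus of any dimension. Time is discretized by the midpoint rule, and neither numerical viscosity nor filtering is used. To the scheme and the open damping region we associate an order of contact $m\in\{2,3,\dots,\infty\}$, read off from the discrete dispersion relation. If $m<\infty$, the energy of regular solutions decays polynomially, uniformly in the mesh size, the time step and the Bloch parameter. For dampings that vanish in a suitably flat way, $m<\infty$ is also necessary. For these dampings and schemes with one unknown per cell, the supremum of the uniform decay exponents is exactly $2/(m-1)$ under a CFL condition and $2/(m+1)$ without one. As applications, multilinear elements in a cube are uniformly polynomially stable for every nonempty open damping region, and so is the five-point scheme in a square when the region meets every billiard trajectory of slope $\pm1$.
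\end{abstract}

\section{Introduction}

Let $\T^d=\R^d/2\pi\Z^d$, $d\ge1$, and let $\mu>0$. Let $a\ge0$ be a bounded lower semicontinuous function on $\T^d$ such that the open set $\omega=\{a>0\}$ is neither empty nor equal to $\T^d$. We are interested in the equation
\begin{equation}\label{wave}
\ddot w-\Delta w+\mu w+a(x)\dot w=0,\qquad w(0)=w_0,\quad \dot w(0)=w_1,
\end{equation}
whose energy satisfies
\[
E(t)=\frac12\int_{\T^d}\big(|\dot w|^2+|\nabla w|^2+\mu|w|^2\big),\qquad
\frac{dE}{dt}=-\int_{\T^d}a|\dot w|^2 .
\]
The Dirichlet problem in a cube, with $\mu=0$, will be reached by reflection.

Without any geometric control condition, solutions of \eqref{wave} satisfy
\begin{equation}\label{cont}
E(t)\le C(1+t)^{-\rho}\,\Vert(w_0,w_1)\Vert_{H^2\times H^1}^2
\end{equation}
with $\rho=1$, see Anantharaman and L\'eautaud \cite{AL}. On $\T^2$ these authors also obtain exponents close to $2$ for smooth dampings with $|\nabla a|\le Ca^{1-\epsilon}$, extending \cite{BH}. They show that $\rho>2$ is impossible when a closed geodesic misses the support of $a$. Our sharp results use a related assumption:
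\begin{equation}\label{flat}
\text{for every $n\ge1$ there is $C_n$ such that}\quad a(x)\le C_n\big(a(y)+|x-y|^n\big)\quad\text{for all }x,y.
\end{equation}
It holds when all the powers $a^{1/n}$ are Lipschitz continuous. It puts no restriction on $\omega$, as the example $a(x)=\exp(-1/\dist(x,\T^d\setminus\omega))$ shows.

Our goal is to decide when a standard discretization of \eqref{wave} satisfies \eqref{cont} uniformly, and with which exponent.

Numerical schemes carry spurious high frequency waves with vanishing group velocity, and these destroy uniform observability and uniform exponential decay. We refer to \cite{Z}, and to \cite{LW} for recent results on high order schemes. The usual cure is a numerical viscosity \cite{TZ,MP,EZ,APT}. It can be avoided with specially designed schemes \cite{CM}, or when the damping acts everywhere \cite{EKL}. See also \cite{LLZ} on the location of the damping in a Galerkin approximation. For polynomial decay, uniform estimates were proved in \cite{ANVW} for space discretizations and by Hajjej \cite{H} for time discretizations. Both papers add a viscosity and use a spectral gap condition, which Weyl's law excludes for \eqref{wave} when $d\ge2$. In \cite[Section 5]{H} it is asked how to go beyond these gap conditions, and whether fully discrete schemes can be treated, with viscosity or under a CFL condition.

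We show that on periodic meshes the viscosity is often unnecessary for polynomial stability. Slow waves disperse, and they reach $\omega$ in a time which is polynomial in the inverse of the mesh size. This mechanism fails only when a level set of the discrete dispersion relation contains an affine subspace with a rational direction that $\omega$ does not control. Let $m$ be the largest order of contact of the level sets with the uncontrolled rational subspaces (Definition \ref{defm}). For the midpoint rule we prove the following, where uniformity refers to the mesh size, the time step and the Bloch parameter of the boundary conditions.

\medskip
i) If $m<\infty$, the scheme is uniformly polynomially stable, with no viscosity, filtering, gap condition or CFL condition. Under \eqref{flat}, the condition $m<\infty$ is also necessary.

\medskip
ii) Under \eqref{flat}, for schemes with one unknown per cell, the supremum of the uniform exponents is $2/(m-1)$ with a CFL condition and $2/(m+1)$ without one.

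\medskip
iii) The number $m$ can be computed. For the five-point scheme, $m=2$ if $\omega$ meets all closed geodesics of slope $\pm1$, and $m=\infty$ otherwise. For multilinear elements, $m$ is always finite. For bilinear elements on $\T^2$ and a damping strip, the first supremum in ii) is $2$ if the strip is parallel to the mesh and $2/3$ if it is diagonal.

\medskip
The proof has two main ingredients. The first replaces the discrete Ingham inequalities of \cite{H}. The frequencies of a narrow discrete wave packet lie, locally, on algebraic sets of bounded degree, and we prove an Ingham type inequality which is uniform over such sets. For spheres and paraboloids, inequalities of this kind rest on the work of Kahane, Connes and Jaffard \cite{Ka,Co,J}. We borrow from this tradition the reduction of dimension (see \cite{BZ}) and the removal of finitely many frequencies \cite{Har}. The closest earlier result we know for general symbols is \cite[Corollary 1.18]{AFM}. It requires a definite Hessian, which a periodic dispersion relation cannot have at all frequencies. The second ingredient gives the sharp exponent. It is a multiplier built from polynomials with moderate coefficients that have the same sign as the symbol at nearby lattice points.

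Our method needs constant coefficients in the principal part, a periodic mesh and a bounded damping. It does not cover the abstract systems of \cite{H}.

Section 2 introduces the schemes and proves the observability estimates. The main theorem is stated and proved in Section 3. Section 4 contains the applications, and Section 5 lists some open questions.

We write $\br{s}=1+|s|$. The positive constants $c,C$ may change from line to line, but never depend on the discretization parameters.

\section{Observability of discrete wave packets}

\subsection{The schemes}

Let $h=2\pi/N$ with $N\in\mathbb N$, and let $\T_h=h\Z^d/2\pi\Z^d$. Both $\T^d$ and $\T_h$ carry their invariant probability measures. We write $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product.

Let $r\ge1$ be the number of unknowns per cell. Given a Bloch parameter $\theta\in\R^d$, let $X_h$ be the space of functions
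\[
w(x)=\sum_{k\in\Z^d/N\Z^d}\hat w(k)e^{i(k+\theta)\cdot x},\qquad x\in h\Z^d,\quad \hat w(k)\in\mathbb C^r .
\]
Periodic boundary conditions correspond to $\theta=0$. Multiplication by $e^{-i\theta\cdot x}$ identifies $X_h$ with $L^2(\T_h;\mathbb C^r)$. A trigonometric polynomial $L(\xi)=\sum_jL_je^{ij\cdot\xi}$ defines the operator
\[
L(hD)w(x)=\sum_jL_jw(x+hj),
\]
which multiplies $\hat w(k)$ by $L(h(k+\theta))$.

A space discretization is given by two trigonometric polynomials $K,M$, with values in the Hermitian $r\times r$ matrices, such that
\begin{equation}\label{hyp}
M(\xi)>0,\qquad K(\xi)\ge0,\qquad \det K(0)=0,\qquad \det K(\xi)\ge c|\xi|^2\quad\text{on }[-\pi,\pi]^d .
\end{equation}
The mass and stiffness matrices are $M_h=M(hD)$ and $K_h=h^{-2}K(hD)+\mu M_h$. The damping matrix $\cD_h$ is any Hermitian operator on $X_h$ such that, for a fixed $c_0\ge1$,
\begin{equation}\label{damp}
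c_0^{-1}\int_{\T_h}a_h^-|w|^2\le\langle\cD_hw,w\rangle\le c_0\int_{\T_h}a_h^+|w|^2 .
\end{equation}
Here $a_h^-(x)$ and $a_h^+(x)$ are the infimum and the supremum of $a$ on the ball of center $x$ and radius $c_0h$.

These assumptions cover the usual finite differences. They also cover conforming Lagrange elements of any degree on a periodic mesh, with the Galerkin damping matrix. Indeed, in that case $\ker K(0)$ consists of the constants, and the Poincar\'e inequality for Bloch functions gives $K(\xi)\ge|\xi|^2M(\xi)$ on $[-\pi,\pi]^d$.

The operators $\cA_h=M_h^{-1}K_h$ and $\cC_h=M_h^{-1}\cD_h$ are self-adjoint for the inner product $\langle M_h\cdot,\cdot\rangle$, whose norm is uniformly equivalent to $\Vert\cdot\Vert$. They satisfy $\mu\le\cA_h\le Ch^{-2}$ and $0\le\cC_h\le C$. On $H=X_h\times X_h$ we set
\[
\Vert(w,v)\Vert_H^2=\langle K_hw,w\rangle+\langle M_hv,v\rangle,\qquad
A_h=\begin{pmatrix}0&I\\-\cA_h&0\end{pmatrix},\qquad
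G_h=\begin{pmatrix}0&I\\-\cA_h&-\cC_h\end{pmatrix}.
\]
The fully discrete scheme and its energy are
\begin{equation}\label{scheme}
\frac{z^{n+1}-z^n}{\Delta t}=G_h\Big(\frac{z^n+z^{n+1}}2\Big),\qquad E^n=\frac12\Vert z^n\Vert_H^2,\qquad t_n=n\Delta t .
\end{equation}

The discrete dispersion relation is the equation $p=0$, where $p$ is the real function
\[
p(\xi,\lambda)=\det\big(K(\xi)-\lambda M(\xi)\big),\qquad(\xi,\lambda)\in\R^d\times\R .
\]
A linear subspace $V\subset\R^d$ is \emph{rational} if it is spanned by integer vectors. Its \emph{leaves} are the images in $\T^d$ of the affine spaces $x+V^\perp$. They are translates of a closed subtorus. We say that $V$ is \emph{controlled} if $\omega$ meets all its leaves. Thus $\{0\}$ is controlled and $\R^d$ is not.

\begin{defi}\label{defm}
For a rational subspace $V$, let $o_V(\xi,\lambda)\in\{0,1,\dots,\infty\}$ be the order of vanishing at $\eta=0$ of the function $V\ni\eta\mapsto p(\xi+\eta,\lambda)$. We call $V$ \emph{flat} if this function vanishes identically for some $(\xi,\lambda)$. We set
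\[
m=\sup\{o_V(\xi,\lambda):\ V\text{ rational and not controlled},\ (\xi,\lambda)\in\R^d\times\R\}.
\]
\end{defi}

Assumption \eqref{hyp} gives
\begin{equation}\label{zero}
o_{\R^d}(0,0)=2,\qquad o_V(\xi,0)\le2\quad\text{for all $\xi$ and all }V\ne\{0\}.
\end{equation}
In particular $m\ge2$. Let $J_p$ be the number of exponentials $e^{ij\cdot\xi}$ that occur in $p$. By the Vandermonde determinant, the restriction of $p(\cdot,\lambda)$ to a line either vanishes identically or has only zeros of order less than $J_p$. Therefore
\begin{equation}\label{finite}
m<\infty\iff m\le J_p-1\iff\text{every flat subspace is controlled.}
\end{equation}

\subsection{An Ingham type inequality on algebraic sets}

We first localize in frequency. Fix a real function $\chi\in C_c^\infty((-1,1)^d)$ with $\chi(0)\ne0$. For an integer $R\ge1$ let $I_R=[-R,R]^d\cap\Z^d$, and let $\chi_R(j)=c_R\chi(j/R)$, where $c_R>0$ is chosen so that $\sum_j\chi_R(j)^2=1$. Put
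\[
\phi_R(x)=\sum_j\chi_R(j)e^{ij\cdot x},\qquad\Phi_R=|\phi_R|^2 .
\]
For a function $u$ on $\T^d$, or on $\T_h$ with $N>2R$, we define
\begin{equation}\label{pieces}
u_k(x)=\sum_{j\in I_R}\chi_R(j)\hat u(k+j)e^{ij\cdot x},
\end{equation}
where $k$ runs over $\Z^d$ or $\Z^d/N\Z^d$ respectively.

\begin{lem}\label{loc}
In both cases, for every bounded weight $g\ge0$ and every $n\ge0$,
\[
\sum_k\int g|u_k|^2=\int(\Phi_R*g)|u|^2,\qquad\int\Phi_R=1,\qquad\int\Phi_R(x)(1+R|x|)^n\,dx\le C_n .
\]
In particular $\sum_k\Vert u_k\Vert^2=\Vert u\Vert^2$. If $g$ is continuous on $\T^d$, then $\sup|\Phi_R*g-g|\to0$ as $R\to\infty$, uniformly in $N>2R$.
\end{lem}

\begin{proof}
The number $u_k(x)$ is the $k$-th Fourier coefficient of $y\mapsto\phi_R(x-y)u(y)$. Parseval's identity gives $\sum_k|u_k|^2=\Phi_R*|u|^2$ and $\int\Phi_R=1$. The first formula follows because $\Phi_R$ is even. Since $c_R\le CR^{-d/2}$, the Poisson formula gives $\Phi_R(x)\le C_nR^d(1+R|x|)^{-n}$ for every $n$. This implies the remaining assertions; on $\T_h$ we use $Rh\le\pi$.
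\end{proof}

Let $g\ge0$ be continuous on $\T^d$. For $\Lambda\subset\Z^d$ set
\[
\gamma_g(\Lambda)=\inf\Big\{\int_{\T^d}g|u|^2:\ \Vert u\Vert=1,\ \operatorname{supp}\hat u\subset\Lambda\Big\},\qquad\gamma_g(\emptyset)=\infty .
\]
We call $\Lambda$ \emph{$q$-algebraic} if it is the set of common integer zeros of a family of real polynomials of degree at most $q$. We call it \emph{$g$-admissible} if, whenever $V$ is rational and $\Lambda$ contains a translate of $V\cap\Z^d$, the set $\{g>0\}$ meets every leaf of $V$. These two properties and the number $\gamma_g$ are invariant under translations of $\Lambda$. Subsets of admissible sets are admissible.

\begin{pro}\label{ingham}
For every continuous $g\ge0$ and every integer $q\ge1$ there is $\gamma>0$ such that $\gamma_g(\Lambda)\ge\gamma$ for all $g$-admissible $q$-algebraic sets $\Lambda$.
\end{pro}

\begin{proof}
Define the rank of $F\subset\Z^d$ as the dimension of the span of the linear forms $P\mapsto P(k)$, $k\in F$, on the polynomials of degree at most $q$. It is translation invariant and bounded in terms of $d$ and $q$. Let $\overline F$ be the set of all $k\in\Z^d$ whose form belongs to this span. This is the smallest $q$-algebraic set containing $F$, and it has the same rank as $F$. If $\Lambda\supset F$ is $q$-algebraic, then $\overline F\subset\Lambda$, with equality when the ranks agree.

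We argue by induction on $d$. The case $d=0$, where the torus is a point, is trivial. For fixed $d$ and $g$ we use a second induction, on the rank $l$. Only the empty set has rank $0$. Assume that $\gamma_g\ge4c>0$ on all admissible $q$-algebraic sets of rank less than $l$, and choose $R$ such that $|\Phi_R*g-g|\le c$.

Let $\Lambda$ be admissible, $q$-algebraic and of rank $l$. Put $F_k=(\Lambda-k)\cap I_R$, and call $k$ \emph{rigid} if $F_k$ has rank $l$. If $k$ is not rigid, then $\gamma_g(F_k)\ge\gamma_g(\overline{F_k})\ge4c$. Hence, if there is no rigid point, Lemma \ref{loc} gives $\gamma_g(\Lambda)\ge3c$. If $k$ is rigid, then $\Lambda-k=\overline{F_k}$. As $I_R$ has finitely many subsets, there are only finitely many sets $\Lambda$ with a rigid point, up to translation. It is therefore enough to prove that $\gamma_g(\Lambda)>0$ for each of them.

\medskip
\noindent\textbf{Infinitely many rigid points.} Two of them have the same set $F_k$, so $\Lambda$ has a period $e\ne0$. A polynomial vanishing on $\Lambda$ then vanishes on all the lines $k+\R e$, $k\in\Lambda$. After a change of basis in $\Z^d$ and the dual change of variables in $\T^d$, we thus have $\Lambda=\Lambda_0\times\Z$, with $\Lambda_0\subset\Z^{d-1}$ a $q$-algebraic set.

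If $\Lambda_0$ contains a translate of $V_0\cap\Z^{d-1}$, then $\Lambda$ contains a translate of $(V_0\times\R)\cap\Z^d$. The leaves of $V_0\times\R$ are the sets $\cL_0\times\{y\}$, where $\cL_0$ is a leaf of $V_0$. So $\Lambda_0$ is $g(\cdot,y)$-admissible for each $y\in\T^1$. By the induction on $d$, the continuous function $y\mapsto\gamma_{g(\cdot,y)}(\Lambda_0)$ is positive. By Fubini's theorem its minimum is a lower bound for $\gamma_g(\Lambda)$.

\medskip
\noindent\textbf{Finitely many rigid points.} Let $F$ be the union of the sets $k+F_k$ with $k$ rigid, and let $\Lambda'=\Lambda\setminus F$. The set $F$ is finite. The set $(\Lambda'-k)\cap I_R$ is empty if $k$ is rigid, and is contained in $F_k$ otherwise. By Lemma \ref{loc},
\begin{equation}\label{cofinite}
\gamma_g(\Lambda')\ge3c .
\end{equation}
Suppose that $\gamma_g(\Lambda)=0$, and take a minimizing sequence. Along a subsequence its components with spectrum in $F$ converge. By \eqref{cofinite}, the other components then form a Cauchy sequence. We obtain $u\ne0$, with spectrum in $\Lambda$, which vanishes on $\{g>0\}$.

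This open set is not empty, by admissibility applied to $V=\{0\}$. Hence $u$ is not a trigonometric polynomial, and $\hat u(k)\ne0$ for some $k\in\Lambda'$. Choose a small $y\in\R^d$ with $e^{ik\cdot y}\ne e^{ij\cdot y}$ for all $j\in F$, and set
\[
u'=\prod_{j\in F}(\tau_y-e^{ij\cdot y})\,u,\qquad\tau_yu=u(\cdot+y).
\]
Then $u'\ne0$ and its spectrum lies in $\Lambda'$. If $y$ is small enough, $u'$ vanishes on the compact set $\{g\ge c\}$. Thus $\int g|u'|^2\le c\Vert u'\Vert^2$, which contradicts \eqref{cofinite}.
\end{proof}

\subsection{Uniform observability}

Assume that $m<\infty$. For $\varepsilon>0$ and $\sigma\in\R$ we consider the $N\Z^d$-periodic set
\begin{equation}\label{Lambda}
\Lambda_\sigma=\Big\{k\in\Z^d:\ \big|p\big(h(k+\theta),h^2(\sigma-\mu)\big)\big|\le\varepsilon h^2\br\sigma^{1-m/2}\Big\}.
\end{equation}
We allow two such sets in the next statement, in view of Section \ref{coupled}.

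\begin{pro}\label{packet}
If $m<\infty$, there are $\varepsilon,h_0,C>0$ such that
\[
\Vert w\Vert^2\le C\langle\cD_hw,w\rangle
\]
for all $h\le h_0$, $\theta\in\R^d$, $\sigma,\sigma'\in\R$ and all $w\in X_h$ with $\hat w$ supported in $\Lambda_\sigma\cup\Lambda_{\sigma'}$.
\end{pro}

\begin{proof}
Fix a continuous $g\ge0$ with $\{g>0\}=\omega$. Let $\gamma$ be given by Proposition \ref{ingham} for the degree $2m$. Fix $R$ such that $|\Phi_R*g-g|\le\gamma/4$ on every grid with $N>2R$.

\medskip
\noindent\textbf{Local structure of $\Lambda_\sigma$.} We claim that, if $\varepsilon$ and $h_0$ are small, every set $(\Lambda_\sigma-k)\cap I_R$ is contained in a $g$-admissible $m$-algebraic set.

Otherwise there is a nonempty $F\subset I_R$ which lies in no such set, and which occurs for a sequence of parameters $(\varepsilon_n,h_n,\theta_n,\sigma_n,k_n)$ with $\varepsilon_n,h_n\to0$. Put $\xi_n=h_n(k_n+\theta_n)$ and $\lambda_n=h_n^2(\sigma_n-\mu)$. Since $|p(\xi,\lambda)|\to\infty$ uniformly in $\xi$ as $|\lambda|\to\infty$, the sequence $\lambda_n$ is bounded. We may assume that $\lambda_n\to\lambda$, and that $\xi_n\to\xi$ modulo $2\pi\Z^d$.

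Let $q=2$ if $\lambda=0$, and $q=m$ if $\lambda\ne0$. In the second case $\br{\sigma_n}\ge ch_n^{-2}$. In both cases \eqref{Lambda} gives
\[
h_n^{-q}p(\xi_n+h_nj,\lambda_n)\longrightarrow0\qquad\text{for }j\in F .
\]
Let $Q_n$ be the Taylor polynomial of degree $q$, at $j=0$, of the left-hand side. For fixed $j$ the remainder is $O(h_n)$. Hence $F$ is contained in
\[
Z=\{j\in\Z^d:\ Q_n(j)\to0\}.
\]
In the notation of the previous proof, $\overline Z=Z$: for $j\in\overline Z$, the number $Q_n(j)$ is a fixed finite linear combination of values of $Q_n$ on $Z$. So $Z$ is $q$-algebraic, hence $m$-algebraic.

Suppose that $Z\supset j_0+(V\cap\Z^d)$ with $V$ rational. The polynomials $V\ni\eta\mapsto Q_n(j_0+\eta)$ tend to zero at the lattice points, so all their coefficients tend to zero. Their homogeneous part of degree $l\le q$ is
\[
h_n^{l-q}\Big(\frac1{l!}(\eta\cdot\nabla_\xi)^lp(\xi_n,\lambda_n)+O(h_n|\eta|^l)\Big).
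\]
It follows that $o_V(\xi,\lambda)>q$. If $\lambda=0$, then $V=\{0\}$ by \eqref{zero}. If $\lambda\ne0$, then $V$ is controlled by the definition of $m$. Thus $Z$ is admissible, which contradicts the choice of $F$ and proves the claim.

\medskip
\noindent\textbf{Conclusion.} The union of two admissible $m$-algebraic sets is $2m$-algebraic, being defined by the products of their equations. It is also admissible. Indeed, if a translate of $V\cap\Z^d$ lies in neither set, one of these products is a nonzero polynomial on the corresponding affine space, so the translate does not lie in the union.

By the claim and Proposition \ref{ingham}, applied to each of the $r$ components, the functions $w_k$ defined by \eqref{pieces} satisfy $\int_{\T^d}g|w_k|^2\ge\gamma\Vert w_k\Vert^2$. They belong to a fixed finite dimensional space of trigonometric polynomials. By convergence of Riemann sums, $\int_{\T_h}g|w_k|^2\ge\frac34\gamma\Vert w_k\Vert^2$ for small $h$. Lemma \ref{loc} now gives $\int_{\T_h}g|w|^2\ge\frac12\gamma\Vert w\Vert^2$, and therefore
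\[
\int_{\T_h}(g-\gamma/4)_+|w|^2\ge\frac\gamma4\Vert w\Vert^2 .
\]
The function $a$ has a positive lower bound on a neighborhood of the compact set $\{g\ge\gamma/4\}\subset\omega$. Hence $(g-\gamma/4)_+\le Ca_h^-$ for small $h$, and \eqref{damp} completes the proof.
\end{proof}

\begin{cor}\label{hautus}
If $m<\infty$, then for $h\le h_0$ and all $\theta\in\R^d$, $\sigma\in\R$, $w\in X_h$,
\begin{equation}\label{haut}
\Vert w\Vert^2\le C\langle\cD_hw,w\rangle+C\br\sigma^{m-2}\Vert(\cA_h-\sigma)w\Vert^2 .
\end{equation}
\end{cor}

\begin{proof}
On the $k$-th Fourier coefficient, the eigenvalues of $\cA_h$ are the numbers $\mu+h^{-2}\lambda$ with $p(h(k+\theta),\lambda)=0$. These roots $\lambda$ lie in a fixed bounded interval, near which $\partial_\lambda p$ is bounded. So, for a small fixed $\varepsilon'>0$, the spectral subspace of $\cA_h$ for the interval
\begin{equation}\label{window}
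\big[\sigma-\varepsilon'\br\sigma^{1-m/2},\ \sigma+\varepsilon'\br\sigma^{1-m/2}\big]
\end{equation}
consists of functions with spectrum in $\Lambda_\sigma$. Let $w'$ be the spectral projection of $w$ on this subspace, and let $w''=w-w'$. Proposition \ref{packet} gives $\Vert w'\Vert^2\le C\langle\cD_hw,w\rangle+C\Vert w''\Vert^2$. The spectral theorem gives $\Vert w''\Vert\le C\br\sigma^{m/2-1}\Vert(\cA_h-\sigma)w\Vert$.
\end{proof}

\section{Polynomial stability and main result}

Fix any $\kappa>0$. We consider two ranges of time steps: the \emph{CFL range} $0<\Delta t\le\kappa h$ and the \emph{full range} $0<\Delta t\le1$. We say that $\rho>0$ is a \emph{uniform exponent} in a given range if there are $C,h_0>0$ such that all solutions of \eqref{scheme} satisfy
\begin{equation}\label{decay}
E^n\le\frac{C}{(1+t_n)^\rho}\,\Vert A_hz^0\Vert_H^2,\qquad n\ge0,
\end{equation}
for all $h\le h_0$, all $\theta\in\R^d$ and all $\Delta t$ in that range.

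\begin{teo}\label{main}
Assume \eqref{hyp} and \eqref{damp}.
\begin{enumerate}
\item If $m<\infty$, then $1/(m-1)$ is a uniform exponent in the CFL range, and $1/m$ is a uniform exponent in the full range.
\item If $m<\infty$ and $a$ satisfies \eqref{flat}, then every $\rho<2/(m-1)$ is a uniform exponent in the CFL range, and every $\rho<2/(m+1)$ is a uniform exponent in the full range.
\item If $m<\infty$, $a$ satisfies \eqref{flat} and $r=1$, then no $\rho>2/(m-1)$ is a uniform exponent in the CFL range, and no $\rho>2/(m+1)$ is a uniform exponent in the full range.
\item If $m=\infty$ and $a$ satisfies \eqref{flat}, there is no uniform exponent in either range. The same conclusion holds without \eqref{flat} if some leaf of a flat subspace misses $\overline\omega$.
\end{enumerate}
In particular, under \eqref{flat}, the scheme is uniformly polynomially stable if and only if $\omega$ meets every leaf of every flat subspace.
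\end{teo}

We need two lemmas. The first is a version of the Borichev--Tomilov theorem \cite{BT} which is uniform in the time step. The loss of two powers for large steps is a known feature of the Cayley transform, see \cite{W}.

\begin{lem}\label{BTlem}
Let $\cA\ge\mu_0>0$ and $0\le\cC\le C_0$ be self-adjoint operators on a finite dimensional Hilbert space. Define $A$, $G$ and the scheme \eqref{scheme} as above, with $\Vert(w,v)\Vert_H^2=\Vert\cA^{1/2}w\Vert^2+\Vert v\Vert^2$. Let $\alpha>0$ be rational, and assume that $T(s)=\cA-s^2+is\cC$ satisfies
\[
\Vert T(s)^{-1}\Vert\le C_0\br s^{\alpha-1},\qquad s\in\R .
\]
Then \eqref{decay} holds for $0<\Delta t\le1$ with $\rho=2/(\alpha+2)$. If moreover $\Delta t\Vert G\Vert\le C_0$, it holds with $\rho=2/\alpha$. The constant depends only on $\mu_0$, $C_0$ and $\alpha$.
\end{lem}

\begin{proof}
From $\Vert\cA^{1/2}u\Vert^2=\operatorname{Re}\langle T(s)u,u\rangle+s^2\Vert u\Vert^2$ we get $\Vert\cA^{1/2}T(s)^{-1}\Vert\le C\br s^\alpha$. Since $T(s)^*=T(-s)$, the same bound holds for $T(s)^{-1}\cA^{1/2}$. If $(is-G)(w,v)=(f,g)$, then
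\[
T(s)v=isg-\cA f,\qquad\Vert\cA^{1/2}w\Vert^2=\langle g-\cC v,w\rangle+\langle v,v+f\rangle .
\]
Hence $\mathcal R_s=(is-G)^{-1}$ exists and $\Vert\mathcal R_s\Vert\le C\br s^\alpha$. In particular $\Vert G^{-1}\Vert\le C$. For $|s|\ge1$ we use the identity $\mathcal R_sG^{-1}=(is)^{-1}(\mathcal R_s+G^{-1})$, and an induction on $j+j'$ gives
\begin{equation}\label{powers}
\Vert\mathcal R_s^jG^{-j'}\Vert\le C_{j,j'}\max\big(1,\br s^{j\alpha-j'}\big),\qquad j,j'\ge0,\quad s\in\R .
\end{equation}

Write $\tau=\Delta t$ and $W=I-\tau G/2$. Then $z^n=S^nz^0$, where $S=(I+\tau G/2)W^{-1}$. Since $G$ is dissipative and has no imaginary eigenvalue, $S$ is a contraction with spectrum in the open unit disc. For $\zeta=(1+i\tau s/2)/(1-i\tau s/2)$ we have
\begin{equation}\label{cayley}
\zeta-S=\frac{\tau}{1-i\tau s/2}\,W^{-1}(is-G),\qquad\tau(\zeta-S)^{-1}=W^2\mathcal R_s-\frac\tau2W .
\end{equation}
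Choose an integer $b\ge1$ such that $b\alpha$ is an integer. If $\tau\Vert G\Vert\le C_0$, then $\Vert W\Vert\le C$ and we put $l=b\alpha$. In the general case $\Vert WG^{-1}\Vert\le C$ and we put $l=b(\alpha+2)$. In both cases \eqref{powers} and \eqref{cayley} give
\[
\Vert\tau^b(\zeta-S)^{-b}G^{-l}\Vert\le C\qquad\text{for }|\zeta|=1 .
\]
By Parseval's identity, convolution with the sequence $\tau^b\binom{j+b-1}{b-1}S^jG^{-l}$, $j\ge0$, has norm at most $C$ on $\ell^2(\Z;H)$. We apply it to the sequence equal to $S^jz$ for $0\le j\le n$ and to zero otherwise. This yields
\[
\sum_{j=0}^n\tau^{2b}\binom{j+b}{b}^2\Vert S^jG^{-l}z\Vert_H^2\le C(n+1)\Vert z\Vert_H^2 .
\]
The norms on the left do not increase with $j$, and $\Vert G^{-l}\Vert\le C$. Therefore $\Vert S^nG^{-l}\Vert\le C(1+t_n)^{-b}$.

Generators of contraction semigroups satisfy $\Vert Gy\Vert^2\le4\Vert y\Vert\Vert G^2y\Vert$, see \cite{KR}. So $j\mapsto2^{j^2}\Vert G^jy\Vert$ is logarithmically convex, and $\Vert G^{l-1}y\Vert\le C\Vert y\Vert^{1/l}\Vert G^ly\Vert^{1-1/l}$. Taking $y=S^nG^{-l}z$, we obtain $\Vert S^nG^{-1}\Vert\le C(1+t_n)^{-b/l}$. The lemma follows since $\Vert Gz^0\Vert_H\le C\Vert Az^0\Vert_H$.
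\end{proof}

The second lemma adapts the classical bound on the weights of a threshold function \cite{MTT}.

\begin{lem}\label{sign}
Let $J=\binom{m+d}{d}$. For every real polynomial $Q$ of degree at most $m$ and every integer $R\ge1$, there is a real polynomial $P$ of degree at most $m$, with coefficients bounded by $J!\,R^{mJ}$, such that
\[
P(j)Q(j)\ge|Q(j)|\qquad\text{for all }j\in I_R .
\]
\end{lem}

\begin{proof}
Consider the inequalities $\operatorname{sgn}(Q(j))P(j)\ge1$, for $j\in I_R$ with $Q(j)\ne0$. They are linear in the $J$ coefficients of $P$, and their own coefficients are integers bounded by $R^m$. A large multiple of $Q$ satisfies them, so they define a nonempty polyhedron. A minimal face of this polyhedron is the full solution set of a linearly independent subfamily of the corresponding equations \cite[Theorem 8.4]{Sch}. Select a nonzero maximal minor of this subsystem and set the other unknowns equal to zero. The minor is an integer, so Cramer's rule gives a solution with the stated bound.
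\end{proof}

\begin{pro}\label{pencil}
Let $m<\infty$ and $T_h(s)=K_h-s^2M_h+is\cD_h$. For $h\le h_0$ and all $\theta\in\R^d$, $s\in\R$,
\begin{equation}\label{rough}
\Vert T_h(s)^{-1}\Vert\le C\br s^{2m-3}.
\end{equation}
If $a$ satisfies \eqref{flat}, then for every $\nu\in(0,1/2)$ we also have
\begin{equation}\label{sharp}
\Vert T_h(s)^{-1}\Vert\le C_\nu\br s^{m-2+\nu}.
\end{equation}
\end{pro}

\begin{proof}
By taking adjoints we may assume that $s\ge0$. For $s^2\le\mu/2$ the real part of $T_h(s)$ is uniformly positive, and there is nothing to prove. Otherwise let $T_h(s)w=sf$. Taking the imaginary part of the inner product with $w$, we find
\begin{equation}\label{diss}
\langle\cD_hw,w\rangle\le\Vert f\Vert\Vert w\Vert .
\end{equation}

\noindent\textbf{The general bound.} This step is the usual passage from observability to a resolvent estimate \cite{AL,CPSST}. By the equation and \eqref{diss},
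\[
\Vert(\cA_h-s^2)w\Vert^2\le Cs^2\big(\Vert f\Vert^2+\Vert f\Vert\Vert w\Vert\big).
\]
Then \eqref{haut}, with $\sigma=s^2$, gives $\Vert w\Vert\le Cs^{2m-2}\Vert f\Vert$. This is \eqref{rough}.

\medskip
\noindent\textbf{A weighted estimate.} We now assume \eqref{flat}. For bounded $s$, \eqref{sharp} follows from \eqref{rough}. If $hs\ge C_1$ with $C_1$ large, it follows from $\operatorname{Re}T_h(s)\le-cs^2$. We may thus suppose that $s$ is large and that $h\le C_1/s$. Set
\[
\delta=s^{1-m-\nu},\qquad m_1=m(J+1),\qquad R=\lceil s^{\nu/(2m_1)}\rceil,\qquad\beta=(a+\delta)^{1/2}.
\]
For large $s$ we have $N>4R$. Choose $n$, depending only on $\nu$, $m$ and $d$, such that $R^{-n}\le\delta$. By \eqref{flat},
\begin{equation}\label{slow}
\beta(x)^2\le C\beta(y)^2(1+R|x-y|)^n,\qquad x,y\in\T^d .
\end{equation}
In particular $\beta$ takes comparable values at points at distance $O(h)$. So $a_h^+\le C\beta^2$ and $\beta^2\le C(a_h^-+\delta)$. From \eqref{damp} and the Cauchy--Schwarz inequality for the form of $\cD_h$, we deduce
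\[
\Vert\beta w\Vert^2\le C\langle\cD_hw,w\rangle+C\delta\Vert w\Vert^2,\qquad\Vert\beta^{-1}\cD_hw\Vert^2\le C\langle\cD_hw,w\rangle .
\]

Put $\lambda=h^2(s^2-\mu)$, which is bounded, and $L=K-\lambda M$. Define $y\in X_h$ by
\[
\hat y(k)=\tilde p(k)\hat w(k),\qquad\tilde p(k)=s^{-1}h^{-2}p(h(k+\theta),\lambda).
\]
The equation reads $s^{-1}h^{-2}L(hD)w=f-i\cD_hw$. Multiplying by the adjugate matrix of $L$, we obtain $y=(\operatorname{adj}L)(hD)(f-i\cD_hw)$. This operator has a fixed stencil and bounded coefficients, so it is uniformly bounded for the norm $\Vert\beta^{-1}\cdot\Vert$. With \eqref{diss}, this gives
\[
\Vert\beta w\Vert^2+\Vert\beta^{-1}y\Vert^2\le C\mathcal N,\qquad\text{where}\quad\mathcal N=\delta\Vert w\Vert^2+\delta^{-1}\Vert f\Vert^2 .
\]
By \eqref{slow} and Lemma \ref{loc} we have $\Phi_R*\beta^{\pm2}\le C\beta^{\pm2}$. Hence the localized functions \eqref{pieces} satisfy
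\begin{equation}\label{weighted}
\sum_k\big(\Vert\beta w_k\Vert^2+\Vert\beta^{-1}y_k\Vert^2\big)\le C\mathcal N .
\end{equation}
Here and below all norms are taken on $\T_h$.

\medskip
\noindent\textbf{The multiplier.} We have $\hat y_k(j)=\tilde p(k+j)\hat w_k(j)$ for $j\in I_R$. Let $Q_k$ be the Taylor polynomial of degree $m$ of $j\mapsto\tilde p(k+j)$ at $0$. On $I_R$,
\begin{equation}\label{taylor}
|\tilde p(k+j)-Q_k(j)|\le Cs^{-1}h^{m-1}R^{m+1}\le Cs^{-m}R^{m+1}\le C\delta .
\end{equation}
Let $P_k$ be the polynomial that Lemma \ref{sign} associates with $Q_k$, and put
\[
v_k(x)=\sum_{j\in I_R}P_k(j)\hat w_k(j)e^{ij\cdot x}.
\]
Fix $\tilde\chi\in C_c^\infty((-2,2)^d)$ equal to $1$ on $[-1,1]^d$. Then $v_k$ is the convolution on $\T_h$ of $w_k$ with $\sum_jP_k(j)\tilde\chi(j/R)e^{ij\cdot x}$. By the Poisson formula this kernel is bounded by $C_{n'}R^{m_1+d}(1+R|x|)^{-n'}$ for every $n'$. So \eqref{slow} and Young's inequality give
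\[
\Vert\beta v_k\Vert\le CR^{m_1}\Vert\beta w_k\Vert .
\]
Using \eqref{taylor}, the inequality $|Q_k|\le P_kQ_k$ on $I_R$ and $\delta\le\beta^2$, we obtain
\begin{align*}
\sum_{j\in I_R}|\tilde p(k+j)|\,|\hat w_k(j)|^2
&\le|\langle y_k,v_k\rangle|+C\delta\Vert w_k\Vert\Vert v_k\Vert+C\delta\Vert w_k\Vert^2\\
&\le CR^{m_1}\big(\Vert\beta w_k\Vert^2+\Vert\beta^{-1}y_k\Vert^2\big).
\end{align*}
We sum over $k$. Since $\sum_j\chi_R(j)^2=1$ and $R^{m_1}\le Cs^{\nu/2}$, estimate \eqref{weighted} yields
\begin{equation}\label{absolute}
\sum_k|\tilde p(k)|\,|\hat w(k)|^2\le Cs^{\nu/2}\mathcal N .
\end{equation}

\noindent\textbf{Conclusion.} Outside $\Lambda_{s^2}$ we have $|\tilde p(k)|\ge cs^{1-m}=cs^\nu\delta$. By \eqref{absolute}, the part $w''$ of $w$ with spectrum outside $\Lambda_{s^2}$ satisfies $\Vert w''\Vert^2\le Cs^{-\nu/2}\delta^{-1}\mathcal N$. Proposition \ref{packet}, applied to $w-w''$, and \eqref{diss} give
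\[
\Vert w\Vert^2\le C\Vert f\Vert\Vert w\Vert+Cs^{-\nu/2}\big(\Vert w\Vert^2+\delta^{-2}\Vert f\Vert^2\big).
\]
For large $s$ this implies $\Vert w\Vert\le C\delta^{-1}\Vert f\Vert$, which is \eqref{sharp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In the CFL range we have $\Delta t\Vert G_h\Vert\le C$. We apply Lemma \ref{BTlem} to $T(s)=M_h^{-1}T_h(s)$, with the inner product $\langle M_h\cdot,\cdot\rangle$. By Proposition \ref{pencil} we may take $\alpha=2m-2$, and under \eqref{flat} we may take $\alpha=m-1+\nu$ for any small rational $\nu>0$. This proves assertions 1 and 2.

For the negative assertions we construct slowly decaying solutions, keeping the notation of \eqref{cayley}. Suppose that $z\ne0$, $|\zeta|=1$ and
\begin{equation}\label{quasi}
\Vert Sz-\zeta z\Vert_H\le\tau\vartheta\Vert z\Vert_H,\qquad0<\vartheta\le1/4 .
\end{equation}
Then $\Vert S^nz\Vert_H\ge\frac12\Vert z\Vert_H$ as long as $t_n\le1/(2\vartheta)$. We also have $\Vert A_hz\Vert_H\le Ch^{-1}\Vert z\Vert_H$. Choosing $t_n\in[1/(4\vartheta),1/(2\vartheta)]$, we see that \eqref{decay} forces
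\begin{equation}\label{force}
\vartheta^\rho\ge ch^2 .
\end{equation}
We shall choose a zero $(\xi,\lambda)$ of $p$, necessarily with $\lambda\ge0$, and take
\[
\theta=\xi/h,\qquad s=(\mu+h^{-2}\lambda)^{1/2},\qquad z=(w,isw).
\]
With $L=K-\lambda M$, we then have $\Vert z\Vert_H\ge cs\Vert w\Vert$ and
\begin{equation}\label{residual}
(is-G_h)z=(0,y),\qquad y=(\cA_h-s^2)w+is\cC_hw,\qquad\cA_h-s^2=h^{-2}M_h^{-1}L(hD).
\end{equation}
Since $\Vert W^{-1}\Vert\le1$, \eqref{cayley} gives
\begin{equation}\label{simple}
\Vert Sz-\zeta z\Vert_H\le C\tau\Vert y\Vert .
\end{equation}

\medskip
\noindent\textbf{Proof of assertion 4.} By \eqref{finite}, under either hypothesis there are a rational subspace $V$, a point $(\xi,\lambda)$ with $\det L=0$ on $\xi+V$, and a leaf $\cL$ of $V$ such that $a(x)\le C_n\dist(x,\cL)^n$ for all $n$. We build an eigenfunction supported near $\cL$, as is done for flat bands of periodic difference operators (see \cite{Ku}).

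Let $r'<r$ be the maximal rank of $L$ on $\xi+V$. Choose a minor of order $r'$ which is not identically zero there, and one more column. Cramer's rule produces a vector $\psi$, whose entries are zero or signed minors of $L$, such that $L\psi=0$ and $\psi\not\equiv0$ on $\xi+V$. If $r'=0$ we take a nonzero constant vector. Moving $\xi$ within $\xi+V$, we may assume that $\psi(\xi)\ne0$.

Let $x_0$ be a grid point at distance $O(h)$ from $\cL$, and let $k_1,\dots,k_l$ be a basis of the lattice $V\cap\Z^d$. On $\T_h$, the function
\[
\varphi(x)=\prod_{j=1}^l\Big(\frac1N\sum_{n=0}^{N-1}e^{ink_j\cdot(x-x_0)}\Big)
\]
is the indicator function of the leaf through $x_0$, and its frequencies lie in $V$. Put $w=\psi(hD)(e^{i\xi\cdot x/h}\varphi)$. Then $L(hD)w=0$ and $\hat w(0)=\psi(\xi)\hat\varphi(0)\ne0$. Moreover $w$ is supported at distance $O(h)$ from $\cL$, so \eqref{damp} gives $\Vert\cC_hw\Vert\le C_nh^n\Vert w\Vert$ for all $n$. By \eqref{simple}, estimate \eqref{quasi} holds with $\vartheta=C_nh^n$ for every $n$ and small $h$. This contradicts \eqref{force}, whatever the value of $\rho>0$.

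\medskip
\noindent\textbf{Proof of assertion 3.} There are an uncontrolled subspace $V$ and a point $(\xi,\lambda)$ with $\lambda>0$ and $o_V(\xi,\lambda)=m$. For $m\ge3$ this follows from \eqref{zero}. For $m=2$ we take $V=\R^d$ and a maximum point of $K/M$. In particular $s$ is comparable to $1/h$.

Let $\cL$ be a leaf of $V$ that misses $\omega$. Fix $\nu\in(0,1/2)$ and $\chi_0\in C_c^\infty(\R)$ equal to $1$ near $0$, and set
\[
\ell=h^\nu,\qquad\varphi(x)=\chi_0\big(\dist(x,\cL)^2/\ell^2\big),\qquad w=e^{i\xi\cdot x/h}\varphi .
\]
For small $h$, the function $\varphi$ is smooth and invariant under translations along $V^\perp$, and its derivatives of order $q$ are $O(\ell^{-q})$.

Let $F=\sum_jF_je^{ij\cdot\xi}$ be a trigonometric polynomial that vanishes to order $q$ at $\xi$ along $V$. Denoting by $j_V$ the orthogonal projection of $j$ on $V$, we have
\[
F(hD)w(x)=e^{i\xi\cdot x/h}\sum_jF_je^{ij\cdot\xi}\varphi(x+hj_V).
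\]
The terms of order less than $q$ in the Taylor expansion of $\varphi$ cancel in this sum. Hence $F(hD)w$ is $O((h/\ell)^q)$, and it is supported at distance $O(\ell)$ from $\cL$. This neighborhood has measure $O(\ell^{\dim V})$ in $\T_h$, while $\Vert w\Vert^2\ge c\ell^{\dim V}$. Taking $F=L$ and $F=L^2$, and using \eqref{flat} for the damping term, we get
\begin{equation}\label{beam}
\Vert(\cA_h-s^2)^jw\Vert\le Ch^{-2j}(h/\ell)^{jm}\Vert w\Vert\quad(j=1,2),\qquad\Vert\cC_hw\Vert\le C_nh^n\Vert w\Vert\quad(n\ge1).
\end{equation}

In the CFL range, \eqref{simple} and \eqref{beam} give \eqref{quasi} with $\vartheta=Ch^{m-1-m\nu}$. By \eqref{force}, $\rho(m-1-m\nu)\le2$. Letting $\nu\to0$ proves the first part.

In the full range we take $\tau=1$. Then $W^{-1}G_h=2(W^{-1}-I)$ has norm at most $4$, and $G_h^{-1}(0,y)=(-\cA_h^{-1}y,0)$. So \eqref{cayley} and \eqref{residual} give
\[
\Vert Sz-\zeta z\Vert_H\le Ch\Vert\cA_h^{-1/2}y\Vert .
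\]
For $\sigma\ge\mu$ we have $\sigma^{-1/2}\le C(s^{-1}+s^{-2}|\sigma-s^2|)$, as one sees by separating the cases $\sigma\ge s^2/2$ and $\sigma<s^2/2$. Since $(h/\ell)^m\le h$, the spectral theorem and \eqref{beam} yield
\[
\Vert\cA_h^{-1/2}y\Vert\le Ch^{-1}(h/\ell)^m\Vert w\Vert\le C(h/\ell)^m\Vert z\Vert_H .
\]
Thus \eqref{quasi} holds with $\vartheta=Ch^{m+1-m\nu}$. As before, \eqref{force} gives $\rho\le2/(m+1)$.
\end{proof}

\begin{rem}\label{periodic}
Assertions 1 and 2 hold in particular for periodic boundary conditions. The counterexamples use $\theta=\xi/h$. When $\xi$ can be chosen in $2\pi\mathbb Q^d$, they are periodic for infinitely many $N$, so the negative conclusions hold for $\theta=0$ alone.
\end{rem}

\begin{rem}\label{box}
In the proofs of assertions 1 and 2, the condition $\mu>0$ only serves to bound $\cA_h$ from below. These assertions therefore hold with $\mu=0$ on subspaces that are invariant under $K_h$, $M_h$, $\cD_h$ and on which $\cA_h\ge\mu_0>0$ uniformly.

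This covers the Dirichlet problem in $(0,\pi)^d$ for the schemes of Sections \ref{fd} and \ref{fe}. We take $N$ even and $\theta=0$, extend $a$ evenly from the closed cube, and restrict to the functions that are odd in each variable. These have mean zero, so \eqref{hyp} provides $\mu_0$. Even extension preserves \eqref{flat}. In the cube, uniformity refers to $h$ and $\Delta t$.
\end{rem}

\section{Applications}

In this section all exponents refer to the CFL range.

\subsection{Finite differences}\label{fd}

Take $r=1$, $M=1$, $K(\xi)=\sum_j2(1-\cos\xi_j)$, and let $\cD_h$ be the multiplication by $a$.

By linear independence of characters, $\sum_j\cos(\xi_j+\eta_j)$ can be constant for $\eta\in V$ only if each coordinate $\eta_j$ that does not vanish on $V$ coincides on $V$, up to sign, with another coordinate. Conversely, in that case we can choose $\xi\in2\pi\mathbb Q^d$ so that each group of terms cancels, using roots of unity. The nonzero flat subspaces are thus spanned by vectors with entries $0,\pm1$ and disjoint supports of size at least two. Hence $m<\infty$ if and only if $\omega$ meets all the sets
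\begin{equation}\label{diagonals}
\Big\{x\in\T^d:\ \sum_{j\in B_l}\pm x_j=c_l\ \text{ for }l=1,\dots,n\Big\},
\end{equation}
where $B_1,\dots,B_n\subset\{1,\dots,d\}$ are disjoint sets of size at least two, and the signs and the $c_l\in\T^1$ are arbitrary. Under \eqref{flat}, Theorem \ref{main} and Remark \ref{periodic} show that this condition is necessary and sufficient for uniform polynomial stability with periodic boundary conditions.

In the square, an eigenvector supported on a diagonal is a well-known obstruction to observability, attributed to Kavian in \cite{Z}; see also \cite{WZ} for discrete tori. The next result shows that eigenvectors of this kind are the only obstruction to uniform polynomial decay.

\begin{pro}\label{five}
Consider the five-point scheme in $(0,\pi)^2$, with Dirichlet conditions and $\mu=0$. If $\omega$ meets every billiard trajectory of slope $\pm1$, the two diagonals included, then $1$ is a uniform exponent. If in addition $a$ satisfies \eqref{flat}, so is every $\rho<2$. If $a$ satisfies \eqref{flat} and $\omega$ misses one of these trajectories, there is no uniform exponent.
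\end{pro}

\begin{proof}
Suppose that the first two derivatives of $K$ at $\xi$ vanish in a direction $\eta\ne0$:
\[
\eta_1\sin\xi_1+\eta_2\sin\xi_2=0,\qquad\eta_1^2\cos\xi_1+\eta_2^2\cos\xi_2=0 .
\]
Put $b=\eta_1^2\sin^2\xi_1=\eta_2^2\sin^2\xi_2$. The second equation gives $\eta_1^4-b\eta_1^2=\eta_2^4-b\eta_2^2$, that is, $(\eta_1^2-\eta_2^2)(\eta_1^2+\eta_2^2-b)=0$. As $b\le\min(\eta_1^2,\eta_2^2)$, we get $|\eta_1|=|\eta_2|$. So $o_V\le2$ for every $V\ne\{0\}$ other than the lines $\R(1,\pm1)$. The leaves of these two lines fold onto the billiard trajectories of slope $\pm1$. If $\omega$ meets them all, then $m=2$, and Remark \ref{box} applies.

Conversely, suppose that the even extension of $a$ vanishes on a geodesic $x_1\pm x_2=c$, and hence on its reflections. Let $c_h\in h\Z$ be closest to $c$, and let $\varphi$ be the indicator function of $\{\pm c_h\}+2\pi\Z$. For small $h$,
\[
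w(x)=(-1)^{x_1/h}\big(\varphi(x_1-x_2)-\varphi(x_1+x_2)\big)
\]
is nonzero and odd in each variable, and $\cA_hw=4h^{-2}w$. It is supported at distance $O(h)$ from $\{a=0\}$. We conclude as in the proof of assertion 4.
\end{proof}

For example, a strip parallel to a side violates the geometric control condition, but it meets all trajectories of slope $\pm1$. The unmodified five-point scheme then reproduces uniformly the rates recalled in the introduction for the continuous equation.

\subsection{Multilinear finite elements}\label{fe}

For $Q_1$ elements with the Galerkin mass and damping matrices we have $r=1$ and
\[
M(\xi)=\prod_{j=1}^d\frac{2+\cos\xi_j}3,\qquad\frac{K(\xi)}{M(\xi)}=\sum_{j=1}^d\big(18f(\xi_j)-6\big),\qquad f(t)=\frac1{2+\cos t}.
\]

\begin{pro}
In every dimension and for every damping region $\omega$, we have $m\le3^d-1$. The scheme is therefore uniformly polynomially stable, on the torus and in the cube.

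On $\T^2$, let $a$ satisfy \eqref{flat} and let $U$ be a nonempty proper open arc of $\T^1$. The supremum of the uniform exponents is $2$ if $\omega=\{x_1\in U\}$, and it is $2/3$ if $\omega=\{x_1+x_2\in U\}$.
\end{pro}

\begin{proof}
For $\eta\ne0$ consider the meromorphic function $t\mapsto\sum_jf(\xi_j+t\eta_j)$. Since $f$ is even, we may assume that all $\eta_j\ge0$. A term with $\eta_j>0$ has simple poles in the upper half-plane, all with residue $1/(i\sqrt3\,\eta_j)$. These residues cannot cancel, so the function is not constant. Hence no nonzero subspace is flat, and \eqref{finite} gives the first assertion.

The function $f$ takes its values in $[1/3,1]$ and solves
\[
f''=\Psi(f),\qquad\Psi(x)=-6x^3+6x^2-x .
\]
At its critical points $f''$ equals $1/9$ or $-1$. Thus $o_V\le2$ for $V=\R(1,0)$, and hence for $V=\R^2$. These are the only uncontrolled subspaces for the first strip, so $m=2$.

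For the second strip the uncontrolled subspaces are $\R^2$ and $\R(1,1)$. Suppose that the first three derivatives of $f(\xi_1+t)+f(\xi_2+t)$ vanish at $t=0$, and write $f_j=f(\xi_j)$, $f_j'=f'(\xi_j)$. Then
\[
f_1'=-f_2',\qquad\Psi(f_1)+\Psi(f_2)=0,\qquad\big(\Psi'(f_1)-\Psi'(f_2)\big)f_1'=0 .
\]
The first two equations exclude $f_1'=0$. Since $\Psi''<0$ on $(1/3,1]$, the third gives $f_1=f_2>1/3$, and so $\Psi(f_1)=0$. The fourth derivative is then $2\Psi''(f_1)(f_1')^2\ne0$. Hence $m\le4$. The order $4$ is attained at $\xi=(t_0,-t_0)$, where $t_0$ is an inflection point of $f$. So $m=4$, and Theorem \ref{main} applies.
\end{proof}

\subsection{Two coupled wave equations}\label{coupled}

Let $0<|b|<\mu$, and consider on $\T^d$ the system
\[
\left\{\begin{array}{l}
\ddot u-\Delta u+\mu u+by=0,\\[2pt]
\ddot y-\Delta y+\mu y+bu+a(x)\dot y=0 .
\end{array}\right.
\]
We discretize both equations in the same way. In \eqref{scheme}, the operators $\cA_h$ and $\cC_h$ are then replaced by
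\[
\mathbb A_h=\begin{pmatrix}\cA_h&b\\b&\cA_h\end{pmatrix}\ge\mu-|b|,\qquad\mathbb C_h=\begin{pmatrix}0&0\\0&\cC_h\end{pmatrix}.
\]

\begin{pro}
If the number $m$ of the single equation is finite, then $1/(m-1)$ is a uniform exponent for the coupled scheme.
\end{pro}

\begin{proof}
Let $(u,y)$ belong to the spectral subspace of $\mathbb A_h$ for the interval \eqref{window}. Then $u=w_++w_-$ and $y=w_+-w_-$, where $w_\pm$ lies in the spectral subspace of $\cA_h$ for the same interval shifted by $\mp b$. If $\varepsilon'$ is small, the two shifted intervals are disjoint, so $\langle M_hu,u\rangle=\langle M_hy,y\rangle$. Moreover $\hat y$ is supported in $\Lambda_{\sigma-b}\cup\Lambda_{\sigma+b}$. Proposition \ref{packet} gives
\[
\Vert u\Vert^2+\Vert y\Vert^2\le C\langle\cD_hy,y\rangle .
\]
The proofs of \eqref{haut} and \eqref{rough} now apply unchanged, and we conclude with Lemma \ref{BTlem}.
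\end{proof}

For the five-point scheme under the condition \eqref{diagonals}, this gives the rate $1/t$. The same rate is obtained in \cite[Section 4.1]{H} for the one-dimensional Dirichlet system, with a damping on the whole interval and a numerical viscosity.

\section{Further comments}

\begin{enumerate}
\item Letting $\Delta t\to0$ gives the decay estimates of the CFL range for the space semi-discrete equation. They also hold for the leapfrog scheme
\[
M_h\frac{w^{n+1}-2w^n+w^{n-1}}{\tau^2}+K_hw^n+\cD_h\frac{w^{n+1}-w^{n-1}}{2\tau}=0,
\]
provided that $\tau\le\kappa h$ and $\widetilde M_h=M_h-\tau^2K_h/4\ge cM_h$. Indeed, the pair $z^n=\big((w^{n+1}+w^n)/2,\ (w^{n+1}-w^n)/\tau\big)$ solves \eqref{scheme} with the mass matrix $\widetilde M_h$. With $e=(1+\tau^2s^2/4)^{-1/2}$ we have
\[
K_h-s^2\widetilde M_h+is\cD_h=e^{-2}\big(K_h-(es)^2M_h+i(es)\,e\cD_h\big).
\]
When $h|s|$ is bounded, $e\cD_h$ satisfies \eqref{damp} with a uniform constant, and Proposition \ref{pencil} applies. When $h|s|$ is large, the real part of the left-hand side is at most $-cs^2$. Lemma \ref{BTlem} gives the conclusion.

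\item Theorem \ref{main} does not say whether the endpoints $2/(m-1)$ and $2/(m+1)$ are uniform exponents. Without \eqref{flat}, the best exponent is expected to depend on the profile of $a$ near $\partial\omega$, as it does for the continuous equation \cite{AL}.

\item For $r>1$ the stability criterion is exact under \eqref{flat}, but the exponent is not shown to be optimal. At a crossing of two dispersion branches, the determinant may vanish to a higher order than either branch.

\item When the points of maximal contact do not belong to $2\pi\mathbb Q^d$, the best exponent for a single Bloch parameter may depend on their Diophantine properties. We leave this question open, together with the cases of boundary damping and of meshes that are not periodic.
\end{enumerate}

\end{document}
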